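\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\textbf{Nearly Optimal Communication for the Marginal Likelihood of Generalized Varying Coefficient Mixed Models with Origin--Destination Effects}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

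\begin{abstract}
Flows between regions are often modeled as counts with many correlated origin and destination effects. The marginal likelihood is then a high-dimensional integral that does not factor over the nodes storing the data. We determine, up to a subpolynomial factor, how many bits the nodes must send in order to evaluate it. Consider a Poisson, logistic or Gaussian mixed model with $d$ integrated coefficients and an arbitrary, possibly dense, covariance, with records split arbitrarily among $K$ nodes. Assume that records have logarithmic bit length, that the sample size, conditioning and $1/\varepsilon$ are polynomially bounded, and that the linear predictors are sublogarithmic with high posterior probability. We show that $(Kd)^{o(1)}(Kd+K^{1/3}d^{4/3}\varepsilon^{-2/3})$ bits suffice to obtain the log likelihood with root mean squared error $\varepsilon\le1$. The target is the integral itself, with no Laplace or working-quadratic approximation. For each of the three families and $\varepsilon\ge1/(Kd)$, we prove a matching worst-case lower bound on origin--destination designs, valid for any number of rounds. A single round requires order $Kd^2$ bits.
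\end{abstract}

\noindent\textbf{Keywords:} Communication Complexity, Crossed Random Effects, Distributed Computing, Marginal Likelihood, Sparsification, Varying Coefficient Models

\section{Introduction}

Records of migration, commuting and trade give the size of a flow from an origin to a destination in a given period. A Varying Coefficient Mixed Model (VCMM) describes such origin--destination (OD) data by smooth covariate effects together with correlated random effects for the regions. Likelihood ratios, Bayes factors, and maximum likelihood estimates of the covariance are all defined through the marginal likelihood, in which the random effects are integrated out. When the records are stored at several nodes, the same region appears at many of them, and no node can carry out its share of the integration alone.

\citet{source} formulate VCMM estimation under a communication budget and look for summaries that preserve the likelihood. With $d$ spline coefficients and random effects, each of their $K$ nodes sends about $d^2/2$ cross-products per round. For Gaussian responses one round determines the likelihood, as in the lossless methods of \citet{luo} and \citet{hanada}. For counts and binary responses, the summaries preserve a working quadratic objective. That is enough to locate the joint mode and form a Laplace approximation, but the error of this approximation need not be small when there are many random effects \citep{shun}. Two questions remain. Can a non-Gaussian likelihood be preserved at a comparable cost? Is a cost of order $Kd^2$ necessary?

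This paper answers both. Suppose that each record takes logarithmically many bits, as OD records do, and that the size and regularity conditions of Section~\ref{sec:model} hold with a size parameter polynomial in $Kd$. We show that the log marginal likelihood of a Poisson, logistic or Gaussian VCMM can be evaluated with root mean squared error $\varepsilon\le 1$ from
\begin{equation}\label{eq:rate}
(Kd)^{o(1)}\bigl(Kd+K^{1/3}d^{4/3}\varepsilon^{-2/3}\bigr)
\end{equation}
bits in total. No balance or randomness is required of the design or of its partition, and the covariance may be dense. Thus, at any fixed accuracy, the true likelihood asymptotically costs less than one round of quadratic summaries. We also show that \eqref{eq:rate} is optimal in the worst case, jointly in $K$, $d$ and $\varepsilon\ge1/(Kd)$, apart from the subpolynomial factor. The lower bound holds for each response family, for plain OD designs, and for any number of rounds. Interaction is necessary for the saving, since one round requires order $Kd^2$ bits.

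The protocol replaces the data by about $\kappa d$ weighted records and integrates the resulting model. It then estimates the remaining gap with pairs of Markov chains driven by the same noise. Two estimates make this work. First, one pair has variance about $d/\kappa^2$, even though the model is nonlinear and the two posteriors can be nearly mutually singular. Second, one pair can be simulated accurately with about $Kd$ bits, because the time derivatives of a stationary Hamiltonian trajectory have nearly dimension-free size in every fixed direction. With $m$ pairs, the cost is about $\kappa d+mKd$ and the mean squared error is about $d/(\kappa^2m)$. Balancing the terms gives \eqref{eq:rate}.

These results differ from earlier work in their target and their rate. Surrogate likelihoods \citep{jordan} approximate a sum of local losses, with no integral coupling the nodes. For well-conditioned log-concave integrals, \citet{ge} use $\widetilde O(d^{4/3}\varepsilon^{-2})$ gradient evaluations and show that nearly $d\varepsilon^{-2}$ are necessary in the black-box model. One distributed gradient takes $Kd$ numbers, so these counts correspond to $Kd^{7/3}\varepsilon^{-2}$ and $Kd^2\varepsilon^{-2}$. In the Gaussian case the integral reduces to a determinant. Determinant-preserving sparsifiers of graphs have about $d^{3/2}$ edges \citep{durfee,liyang}, and preconditioning is known to reduce the variance of stochastic log-determinant estimates \citep{wenger,kundig}. We know of no earlier subquadratic bound for non-Gaussian mixed-model likelihoods with general designs.

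Several of our tools are established. These are leverage sampling \citep{spielman}, Taylor control variates \citep{bardenet}, path sampling \citep{gelman}, coupling to an approximating chain \citep{pinto}, stochastic quadrature \citep{haber}, and contraction of Hamiltonian Monte Carlo \citep{mangoubi}. \citet{lee} integrate Hamiltonian trajectories by collocation with few gradients, under an incoherence condition on the design that our argument does not need. Our lower bound uses graph lifts \citep{bilu} and a mean-square, $K$-party form of the Gap-Hamming bound. Related communication inequalities, and the passage to Gaussian inputs, appear in \citet{chakrabarti}, \citet{woodruff} and \citet{hadar}.

Section~\ref{sec:model} defines the problem and presents the protocol with its guarantee. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:application} applies the results to OD models. Section~\ref{sec:summary} discusses limitations and open questions. Proofs are collected in the appendices.

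\section{Problem Formulation and Likelihood Evaluation for VCMMs}\label{sec:model}

Index the records by $i=1,\ldots,N$. After the varying coefficients are expanded in a spline basis, the linear predictor of record $i$ is
\[
o_i+\tilde x_i^\top\tilde\beta+z_i^\top\alpha=o_i+u_i^\top\theta,
\qquad \theta=(\tilde\beta^\top,\alpha^\top)^\top\in\R^d,
\]
where $o_i$ is an offset and $\alpha\sim N(0,\Sigma_\alpha)$ has dimension $q$. The spline penalty and $\Sigma_\alpha^{-1}$ form a prior precision matrix $M\succeq0$. Coefficients that are held fixed can be moved into the offset. Let $f_i(u_i^\top\theta)$ be the negative conditional log likelihood of record $i$, normalized by $f_i(0)=0$. Our target is
\begin{equation}\label{eq:target}
\ell=\log\int_{\R^d}e^{-V(\theta)}\,d\theta,
\qquad V(\theta)=\tfrac12\theta^\top M\theta+\sum_{i=1}^Nf_i(u_i^\top\theta).
\end{equation}
This is the log marginal likelihood at the given variance and smoothing parameters, apart from the known prior constant and a sum of $K$ locally computable numbers. The posterior density is proportional to $e^{-V}$.

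The records are partitioned arbitrarily among $K\ge2$ nodes. The server has no data. All parties know $M$ and share random numbers. In each round the nodes send self-delimiting messages to the server, which may then broadcast. As in \citet{source}, only the messages of the nodes are charged, and local computation is unrestricted. On a class of data sets, a protocol has \emph{cost} $\cC$ if its expected total number of bits is at most $\cC$ for every data set. It has \emph{error} $\varepsilon$ if its output satisfies $\E(\hat\ell-\ell)^2\le\varepsilon^2$ for every data set. Both expectations are over the randomness of the protocol.

Put $H=\sum_iu_iu_i^\top$, and let $\cN\to\infty$ be a known size parameter. We assume (A1), together with either (A2) or (A3).

\begin{itemize}
\item[(A1)] Each record $(u_i,f_i)$ is specified by $b$ bits. The numbers $N$, $d$, $K$, $b$ and $|f_i'(0)|$ are at most $\cN$, and $\cN^{-1}I\preceq H+M\preceq\cN I$.
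\item[(A2)] Each $f_i$ is smooth, with $\Lambda^{-1}\le f_i''\le\Lambda$ and $|f_i^{(k)}|\le C_k\Lambda$ for $k\ge3$. Here the $C_k$ are fixed and $\Lambda=\cN^{o(1)}$ is known.
\item[(A3)] $f_i(x)=\psi(o_i+x)-\psi(o_i)-y_ix$, where $\psi(x)$ is $e^x$ (Poisson), $\log(1+e^x)$ (logistic) or $x^2/2$ (Gaussian). For a known $B=o(\log\cN)$, we have $|o_i|\le B$, and the posterior probability of $\{\max_i|o_i+u_i^\top\theta|>B\}$ is at most $\cN^{-4}$.
\end{itemize}

An OD record consists of two region labels, a time, a response and a few covariates, so $b=O(\log\cN)$ at the usual storage precision. Section~\ref{sec:application} verifies (A3) for data generated by a model with bounded prior variances. None of the conditions requires many observations per random effect or an approximately Gaussian posterior.

\subsection{Sparsified Path Sampling for VCMMs}\label{sec:protocol}

We describe the protocol under (A2). Under (A3), it is applied after $\psi$ is modified outside $[-B-1,B+1]$ as in Appendix~\ref{app:main}.

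The first step removes the conditioning of the design. By \citet{bss}, any finite set of vectors in $\R^d$ has a weighted subset of size $O(d)$ whose sum of outer products lies between the original sum and $3/2$ times that sum. Each node sends such a subset of its rows. It encodes a weight through the product of the weight and $\|u_i\|^2$, rounded up to a multiple of $\cN^{-3}$. The server obtains a matrix $G$ with $H+M\preceq G\preceq2(H+M)$. Substitute $\gamma G^{-1/2}\theta$ for $\theta$, where $\gamma^2=1/(\Lambda^3\log\cN)$. This changes $\ell$ by a known constant. Keeping the same notation in the new coordinates, we have
\begin{equation}\label{eq:white}
\tfrac12\gamma^2I\preceq H+M\preceq\gamma^2I .
\end{equation}

The second step builds a small surrogate model. Discard zero rows, and put $l_i=\|u_i\|^2/\gamma^2$, so that $\sum_il_i\le d$. Record $i$ is selected independently with probability $p_i=\min(1,\kappa l_i)$. Set $w_i=1/p_i$ if it is selected and $w_i=0$ otherwise, and let $\xi_i=w_i-1$. Let $\theta_0$ be an approximate draw from the posterior, and let $\phi_i$ be $f_i$ minus its tangent line at $u_i^\top\theta_0$. Define
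\begin{equation}\label{eq:path}
\cE(\theta)=\sum_i\xi_i\phi_i(u_i^\top\theta),\qquad
V_t=V+t\cE,\qquad \pi_t\propto e^{-V_t},\qquad 0\le t\le1 .
\end{equation}
The surrogate $V_1$ is determined by the selected records and by the sum of the tangents, which is a single affine function. The server can also check the event
\begin{equation}\label{eq:good}
\cG=\Bigl\{\tfrac14\gamma^2I\preceq M+\sum_iw_iu_iu_i^\top\preceq2\gamma^2I\Bigr\}.
\end{equation}
We center at a posterior draw because it is close to a typical posterior point in every fixed direction. The mode need not have this property.

On $\cG$, differentiating $\log\int e^{-V_t}$ in $t$ gives
\begin{equation}\label{eq:identity}
\ell=\log\int e^{-V_1}+\pi_1(\cE)+\int_0^1\{\pi_t(\cE)-\pi_1(\cE)\}\,dt ,
\end{equation}
where $\pi_t(\cE)$ is the mean of $\cE$ under $\pi_t$. The server can compute the first term. The second is a sum over nodes, and each node reports its share as one number once $V_1$ is broadcast. Only the last term is estimated by simulation.

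For the simulation, take independent $g_1,\ldots,g_n\sim N(0,I_d)$. Define a continuous path $X^t$ on $[0,n]$ by $X^t(0)=\theta_0$ and
\begin{equation}\label{eq:hmc}
\ddot X^t(\tau)=-\nabla V_t(X^t(\tau))\quad(j-1<\tau<j),\qquad \dot X^t((j-1)+)=g_j .
\end{equation}
This is Hamiltonian Monte Carlo for $\pi_t$, with the same velocities for all $t$. Lemma~\ref{lem:sampler} specifies $n$ and a numerical approximation $\widetilde X^t$ to $X^t(n)$ that uses few gradients.

To integrate over $t$, divide $[0,1]$ into $m$ equal intervals. On each interval $J$, let $P_J$ denote cubic interpolation at four equally spaced points, and draw $T_J$ uniformly and independently. The rule
\begin{equation}\label{eq:quad}
Q(y)=\sum_J\Bigl\{\int_JP_Jy+\frac1m(y-P_Jy)(T_J)\Bigr\}=\sum_{j=1}^{5m}\omega_jy(t_j)
\end{equation}
is unbiased for $\int_0^1y$, is exact for cubics, and has weights $|\omega_j|\le C/m$.

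\begin{algorithm}[ht]
\caption{Sparsified Path Sampling for the Marginal Likelihood}\label{alg:main}
\begin{algorithmic}[1]
\STATE Collect $O(d)$ weighted rows from each node and pass to the coordinates of \eqref{eq:white}.
\STATE Obtain $\theta_0$ by running the sampler of Lemma~\ref{lem:sampler} for $V$, started at zero.
\STATE Each node sends its selected records and the sum of its tangents. If $\cG$ fails, output zero.
\STATE Broadcast $V_1$. Each node returns its share of $\pi_1(\cE)$.
\STATE Draw the rule \eqref{eq:quad}. For $j=1,\ldots,5m$ in parallel, draw fresh velocities and use them to compute both $\widetilde X_j^{t_j}$ and $\widetilde X_j^{1}$. Gradients and values of $\cE$ are obtained by summing over nodes.
\STATE \textbf{Output:}
$\displaystyle\hat\ell=\log\int e^{-V_1}+\pi_1(\cE)+\sum_{j=1}^{5m}\omega_j\{\cE(\widetilde X_j^{t_j})-\cE(\widetilde X_j^{1})\}$,
plus the constant from the change of coordinates.
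\end{algorithmic}
\end{algorithm}

\begin{theorem}[Communication sufficient for the marginal likelihood]\label{thm:upper}
Assume \textnormal{(A1)} and either \textnormal{(A2)} or \textnormal{(A3)}. Fix $\delta>0$. For all sufficiently large $\cN$ and every $\varepsilon\in[\cN^{-1},1]$, Algorithm~\ref{alg:main} can be tuned to have error $\varepsilon$, at most $\cN^\delta$ rounds, and cost at most
\[
\cN^\delta\Bigl\{bKd+\bigl(b^2Kd^4/\varepsilon^2\bigr)^{1/3}\Bigr\}.
\]
The threshold for $\cN$ depends only on $\delta$, the constants $C_k$, and the growth of $\Lambda$ or $B$.
\end{theorem}

\noindent The proof is in Appendices~\ref{app:sampler}--\ref{app:main}. When $b=O(\log\cN)$ and $\cN$ is polynomial in $Kd$, the bound is \eqref{eq:rate}. It applies equally to models with a fixed number of further crossed factors or random slopes. For dense rows, where $b=O(d\log\cN)$, the bound becomes $\cN^{o(1)}d^2(K+K^{1/3}\varepsilon^{-2/3})$. At fixed accuracy, even dense non-Gaussian models therefore cost only a subpolynomial factor more than one round of cross-products.

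\section{Communication Lower Bounds for VCMMs}\label{sec:lower}

The simplest OD model already forces the rate \eqref{eq:rate}. Let $q$ be a multiple of four, and take $q/2$ origins and $q/2$ destinations. Each row $u_i$ is the sum of an origin indicator and a destination indicator. There are no offsets or fixed effects, and $\Sigma_\alpha=I$, so $d=q$. Fix one of the three families in (A3). Let $\mathfrak D(q,K)$ be the class of such data sets, with integer responses, that satisfy (A1) and (A3) with $\cN=(Kq)^{50}$ and $B=1$.

\begin{theorem}[Lower bound for any number of rounds]\label{thm:lower}
There are absolute constants $c>0$ and $q_0$ such that the following holds for each of the three families. If $q\ge q_0$, $K\ge2$ and $(Kq)^{-1}\le\varepsilon\le1$, then every protocol with error $\varepsilon$ on $\mathfrak D(q,K)$ has cost at least
\[
c\bigl(Kq+K^{1/3}q^{4/3}\varepsilon^{-2/3}\bigr).
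\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:lower}. In the data sets that give the second term, all regions have the same number of records. What varies is which origin is paired with which destination at each node. The likelihood reveals how often these pairings agree across nodes, and that count is expensive to estimate. At $\varepsilon=(Kq)^{-1}$ the bound is $cKq^2$, so lossless evaluation has quadratic cost however many rounds are used. The bound also applies to the log likelihood ratio against the model without random effects, which differs from $\ell$ by a known constant.

We next restrict the protocol to a single round.

\begin{theorem}[Lower bound for one round]\label{thm:one}
For each of the three families, $q\ge q_0$ and $K\ge2$, every one-round protocol with error $1$ on $\mathfrak D(q,K)$ has cost at least $Kq^2/32$.
\end{theorem}

\noindent This is also proved in Appendix~\ref{app:lower}. For one-round evaluation of the Gaussian likelihood, the summaries of \citet{source} therefore have optimal worst-case size up to the word length.

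\section{Application: Origin--Destination Flow Models}\label{sec:application}

The curvature of a Poisson or logistic loss is not bounded away from zero, so flow models enter Theorem~\ref{thm:upper} through (A3). The following result verifies that condition without any assumption on which OD pairs are observed.

\begin{proposition}[Range of the linear predictors]\label{prop:range}
Consider one of the three families, with $N\le\cN$ and $\cN\ge2$. Suppose that $M\succ0$, that $u_i^\top M^{-1}u_i\le s_0^2$ for a fixed $s_0$, and that $|o_i|\le B_0=o(\log\cN)$. Put $B=B_0+4s_0\sqrt{\log\cN}$.
\begin{enumerate}
\item[\textnormal{(i)}] If $\theta\sim N(0,M^{-1})$ and the responses follow the model, then \textnormal{(A3)} holds with probability at least $1-2\cN^{-3}$.
\item[\textnormal{(ii)}] Condition \textnormal{(A3)} holds for every data set in which the posterior means of the linear predictors lie in $[-B_0,B_0]$.
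\end{enumerate}
\end{proposition}

\noindent The proof is in Appendix~\ref{app:main}. With the spline coefficients held in the offset, the variance condition asks only that the origin and destination effects have bounded variances. Their correlations are unrestricted. Part (ii) does not require a correct model, so it also covers parameter values other than the true ones. Theorems~\ref{thm:upper} and~\ref{thm:lower} combine as follows.

\begin{corollary}[Communication complexity of the OD likelihood]\label{cor:tight}
Fix one of the three families, and let $q\to\infty$ through multiples of four. Consider all OD models and data sets with $d=q$ that satisfy \textnormal{(A1)} and \textnormal{(A3)} with $\cN=(Kq)^{50}$, with $b$ a sufficiently large constant times $\log\cN$, and with a given $1\le B=o(\log\cN)$. Uniformly over $K\ge2$ and $(Kq)^{-1}\le\varepsilon\le1$, the smallest worst-case cost of achieving error $\varepsilon$ is
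\[
(Kq)^{o(1)}\bigl(Kq+K^{1/3}q^{4/3}\varepsilon^{-2/3}\bigr).
\]
\end{corollary}

\noindent For fixed $K$ and $\varepsilon$, the cost is $q^{4/3+o(1)}$. Once $K\ge\sqrt q/\varepsilon$, it is essentially the cost of collecting one gradient from each node. In both regimes, counts and binary responses have the same exponents as Gaussian responses.

\section{Summary and Future Directions}\label{sec:summary}

Under the conditions of Corollary~\ref{cor:tight}, the communication needed for the marginal likelihood of an OD mixed model is now known up to a subpolynomial factor. A quadratic cost is unavoidable for one round or for lossless evaluation. With interaction, fixed accuracy and a fixed number of nodes, the exponent falls to $4/3$.

The results are asymptotic, and we have not evaluated the protocol numerically. Its constants and local computations have not been optimized. It reveals a subsample of the records and gives no privacy guarantee. The lower bounds are worst-case statements, and the non-Gaussian constructions use heavily replicated records. They concern the value of the likelihood and do not rule out cheaper efficient point estimation. It would be useful to determine whether a constant number of rounds suffices for non-Gaussian responses, and whether the restriction on the linear predictors can be removed.

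\appendix

\section{Sampling with Few Gradients}\label{app:sampler}

In Appendices~\ref{app:sampler} and~\ref{app:variance} we assume (A1) and (A2), use the coordinates of \eqref{eq:white}, and take $\cN$ large. Norms are Euclidean or operator norms unless marked otherwise.

For a random variable $Y$ and a number $y>0$, write $Y\prec y$ or $Y=O_\prec(y)$ if, for all fixed $p\ge1$ and $\zeta>0$, we have $\|Y\|_{L^p}\le\cN^\zeta y$ for large $\cN$. Such bounds are uniform over data sets and free indices, including $i$, $t$ and $\tau$. They can be multiplied, maximized over polynomially many indices, and integrated over intervals of length $\cN^{o(1)}$. These rules follow from H\"older's inequality, from taking $p$ large, and from Minkowski's inequality, respectively.

Put $\mu=\gamma^2/(4\Lambda)$ and $L=2\Lambda\gamma^2$. Then $\mu^{-1}=\cN^{o(1)}$, $L\to0$, $L^2/\mu\to0$ and $\|u_i\|\le1$. Call a potential $U$ \emph{admissible} if it is a polynomial of degree at most two plus $\sum_i\eta_if_i(u_i^\top\theta)$, where
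\[
\eta_i\ge0,\qquad \sum_i\eta_iu_iu_i^\top\preceq I,\qquad \mu I\preceq\nabla^2U\preceq LI .
\]
The potential $V$ is admissible. On $\cG$, so is every $V_t$, with $\eta_i=1+t\xi_i$.

We use two standard facts about a $\mu$-strongly log-concave law on $\R^d$. Its mean squared distance from the mode is at most $d/\mu$. Also, its logarithmic Sobolev inequality \citep{bgl} implies \citep{aida}
\begin{equation}\label{eq:poincare}
\|F-\E F\|_{L^p}\le C\sqrt{p/\mu}\,\bigl\|\,\|\nabla F\|\,\bigr\|_{L^p},\qquad p\ge2 .
\end{equation}
In particular, if $\theta$ has law $\pi_U\propto e^{-U}$, then its distance from the mode and $\|\nabla U(\theta)\|$ are both $O_\prec(\sqrt d)$.

\begin{lemma}[Derivatives of a stationary trajectory]\label{lem:smooth}
Let $U$ be admissible, and let $\ddot\theta=-\nabla U(\theta)$ with initial state $(\theta,\dot\theta)\sim\pi_U\otimes N(0,I)$. For every fixed $k\ge1$, every time, and every deterministic unit vector $z$, the $k$th time derivative satisfies $z^\top\theta^{(k)}\prec1$. Hence $\|\theta^{(k)}\|\prec\sqrt d$.
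\end{lemma}

\begin{proof}
The flow preserves the initial law, so we work at time zero. Each $\theta^{(k)}$ is a smooth function of the initial state with polynomial growth. Stationarity therefore gives $\E\theta^{(k)}=0$ for $k\ge1$. Let $J_k$ be the Jacobian of $\theta^{(k)}$ with respect to the initial state. By \eqref{eq:poincare}, it suffices to prove $\|J_k\|\prec1$. This is clear for $k=0,1$.

Suppose it holds up to order $k+1$, and put $A(\tau)=\nabla^2U(\theta(\tau))$. Differentiating the variational equation $k$ times gives
\[
J_{k+2}=-\sum_{j=0}^k\binom kjA^{(j)}J_{k-j}.
\]
We have $\|A\|\le L$, and for $1\le j\le k$,
\[
\|A^{(j)}\|=\Bigl\|\sum_i\eta_i\Bigl\{\frac{d^j}{d\tau^j}f_i''(u_i^\top\theta)\Bigr\}u_iu_i^\top\Bigr\|
\le\max_i\Bigl|\frac{d^j}{d\tau^j}f_i''(u_i^\top\theta)\Bigr| .
\]
The derivative on the right is a polynomial of degree at most $j$ in $u_i^\top\theta^{(1)},\ldots,u_i^\top\theta^{(j)}$, with coefficients $O(\Lambda)$. Each of these variables is $O_\prec(1)$ by the induction hypothesis and \eqref{eq:poincare}. Thus $\|A^{(j)}\|\prec1$ and $\|J_{k+2}\|\prec1$.
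\end{proof}

Set $n=\lceil\mu^{-1}\log^2\cN\rceil$, which is $\cN^{o(1)}$.

\begin{lemma}[Accurate simulation]\label{lem:sampler}
Fix $\delta,D>0$. Let $U$ be admissible, and let $X$ be the path \eqref{eq:hmc} for $U$, started at a point $x$. Let $X^*$ use the same velocities and start at an independent draw from $\pi_U$. Then $X^*(\tau)\sim\pi_U$ for all $\tau$. Any two paths for $U$ with the same velocities stay within twice their initial distance. Moreover, from $x$, the velocities, and at most $\cN^\delta$ evaluations of $\nabla U$, each accurate to $O(\log\cN)$ binary places, one can compute $\widetilde X$ such that
\[
\|\widetilde X-X^*(n)\|+\|X(n)-X^*(n)\|\prec\cN^{-D}(1+\|\nabla U(x)\|).
\]
\end{lemma}

\begin{proof}
Both the flow and the refreshment of the velocity preserve $\pi_U\otimes N(0,I)$, which gives the first claim. During one step, the difference $z$ of two paths solves
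\[
z(\tau)=z(0)-\int_0^\tau(\tau-\sigma)A(\sigma)z(\sigma)\,d\sigma,\qquad 0\le\tau\le1,
\]
where $A(\sigma)$ is an average of Hessians and $\mu I\preceq A(\sigma)\preceq LI$. Hence $\|z(\tau)-z(0)\|\le L\|z(0)\|$, and
\begin{equation}\label{eq:contract}
\|z(1)\|\le\Bigl\{\Bigl\|I-\int_0^1(1-\sigma)A(\sigma)\,d\sigma\Bigr\|+L^2\Bigr\}\|z(0)\|\le(1-\mu/4)\|z(0)\| .
\end{equation}
This proves the second claim. It also gives the bound on $X(n)-X^*(n)$, since $\|x-X^*(0)\|\prec\sqrt d+\|\nabla U(x)\|$.

For the numerical scheme, divide $[0,1]$ into $h^{-1}=\lceil\cN^{\delta/2}\rceil$ equal intervals. Let $\mathcal I$ interpolate at $k\ge2$ Gauss--Legendre points in each, where $k$ is fixed below. The supremum-norm operator norm of $\mathcal I$ depends only on $k$. A collocation step from $y$ with velocity $g$ returns $Y(1)$, where
\begin{equation}\label{eq:colloc}
Y(\tau)=y+\tau g-\int_0^\tau(\tau-\sigma)\,\mathcal I[\nabla U(Y)](\sigma)\,d\sigma .
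\end{equation}
The right side is a contraction in $Y$ with factor $O(L)\le1/2$. By exactness of Gaussian quadrature, $Y(1)=y+g-\sum_j\varpi_j\nabla U(Y(\sigma_j))$, where the $\sigma_j$ are the interpolation points and the $\varpi_j$ are positive with sum $1/2$. The proof of \eqref{eq:contract} applies with this sum in place of the integral and $O(L^2)$ in place of $L^2$. So the collocation step is also $(1-\mu/4)$-Lipschitz in $y$.

Now start an exact step $\theta(\cdot)$ and a collocation step from the same stationary state. Their distance is at most $2\sup_\tau\|(\mathrm{id}-\mathcal I)\nabla U(\theta)(\tau)\|$. Since $\nabla U(\theta)=-\ddot\theta$, Taylor's formula and Lemma~\ref{lem:smooth} bound this by
\[
O(h^{k-1})\int_0^1\|\theta^{(k+2)}(\tau)\|\,d\tau\prec h^{k-1}\sqrt d .
\]
Choose $k$ so that the right side is at most $\cN^{-D}$.

We solve \eqref{eq:colloc} by $\lceil\log^2\cN\rceil$ fixed-point iterations from $y+\tau g$. With sufficiently accurate gradients, the resulting error is at most
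\[
\cN^{-D}+O(2^{-\log^2\cN})(\|\nabla U(y)\|+\|g\|).
\]
Let $e_j$ be the distance between the $j$th numerical iterate and $X^*(j)$. The gradient at that iterate has norm at most $\|\nabla U(X^*(j))\|+Le_j$. Combining the bounds gives $e_{j+1}\le(1-\mu/8)e_j+O_\prec(\cN^{-D})$, and iteration proves the claim for $\widetilde X$. The number of gradients is $O(nh^{-1}\log^2\cN)\le\cN^\delta$.
\end{proof}

\section{Analysis of the Coupled Chains}\label{app:variance}

Put $\rho=\kappa^{-1/2}\le1$. Every bound in this appendix refers to the variable multiplied by the indicator of $\cG$. Define
\[
Y(t)=\cE(X^t(n))-\cE(X^0(n)).
\]

\begin{proposition}[Variance and regularity of the correction]\label{prop:key}
Uniformly in $t\in[0,1]$:
\begin{enumerate}
\item[\textnormal{(i)}] $\E\Var\{Y(t)\mid\theta_0,\xi\}\prec\rho^4d$;
\item[\textnormal{(ii)}] $Y'(t)=P(t)+O_\prec(\rho^4d)$ for a random polynomial $P$ of degree at most two.
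\end{enumerate}
\end{proposition}

\begin{proof}
We expand around the full-data path $X=X^0$, which is independent of $\xi$.

\medskip\noindent\emph{Step 1: linearized dynamics.}
Let $k(\tau,\sigma)=\min(\tau,\lfloor\sigma\rfloor+1)-\sigma$ for $\sigma\le\tau$, and let it be zero otherwise. Let $\cK$ be the integral operator on $[0,n]$ with this kernel. Then \eqref{eq:hmc} reads
\begin{equation}\label{eq:volterra}
X^t=\theta_0+\sum_{j=1}^nk(\cdot,j-1)g_j-\cK\nabla V_t(X^t).
\end{equation}
For a symmetric matrix function $A$ with $\mu I\preceq A(\tau)\preceq LI$, define $\Gamma_A$ by the Volterra equation $\Gamma_A(\cdot,\sigma)=k(\cdot,\sigma)I-\cK[A\Gamma_A(\cdot,\sigma)]$. This is the response of $\ddot z=-Az$ to a velocity impulse at time $\sigma$, when the velocity is reset to zero at later integers. Its norm is at most $2$ until the next integer, so the proof of \eqref{eq:contract} gives $\|\Gamma_A(\tau,\sigma)\|\le4$ everywhere. Writing $\Gamma_A$ also for the associated integral operator, we have
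\begin{equation}\label{eq:green}
z+\cK[Az]=\cK v\quad\Longleftrightarrow\quad z=\Gamma_Av .
\end{equation}

Introduce the following functions of time:
\[
A_t=\nabla^2V_t(X^t),\qquad \Delta=A_t-A_0,\qquad h_t=\nabla\cE(X^t),\qquad E=\nabla^2\cE(X).
\]
Put $\Gamma_t=\Gamma_{A_t}$, and define
\[
a_t=\Gamma_th_t,\qquad a=a_0,\qquad \bar a(\sigma)=\Gamma_0(n,\sigma)^\top h_0(n).
\]
Differentiating \eqref{eq:volterra} gives $\partial_tX^t=-a_t$ and $\partial X^t(\tau)/\partial g_j=\Gamma_t(\tau,j-1)$.

For a vector $z$, abbreviate $z[i]=u_i^\top z$. Let $\nu_i=1+w_i$. Both $|\xi_i|$ and $1+t\xi_i$ are at most $\nu_i$, and $\sum_i\nu_iu_iu_i^\top\preceq I$ on $\cG$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:frame}
\sum_i\nu_iz[i]^2\le\|z\|^2,\qquad
\Bigl\|\sum_i\nu_ic_iu_i\Bigr\|^2\le\sum_i\nu_ic_i^2\quad\text{for all real }c_i .
\end{equation}

\medskip\noindent\emph{Step 2: the linear responses are small on every record.}
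We have $\|\nabla V(0)\|\le\cN^{3/2}$, so Lemma~\ref{lem:sampler} with $D\ge2$ places $\theta_0$ within $O_\prec(1)$ of an exact posterior draw. The path started at that draw with the velocities of $X$ is stationary, and it stays within $O_\prec(1)$ of $X$. Applying \eqref{eq:poincare} to linear functions gives $u_i^\top(X(\tau)-\theta_0)\prec\|u_i\|$. Since $\phi_i'$ is $\Lambda$-Lipschitz and vanishes at $u_i^\top\theta_0$,
\[
\Theta(\tau):=\max_i|\phi_i'(u_i^\top X(\tau))|/\|u_i\|\prec1 .
\]

Condition on $\theta_0$ and the velocities. The $\xi_i$ are independent and centered, and both $|\xi_i|$ and $\E\xi_i^2$ are at most $\rho^2/l_i\le\rho^2/\|u_i\|^2$. We use Bernstein's inequality \citep{tropp}: for independent centered symmetric $d\times d$ matrices with $\|Z_i\|\le r$ and $\|\sum_i\E Z_i^2\|\le v$,
\begin{equation}\label{eq:bernstein}
\Pr\Bigl(\Bigl\|\sum_iZ_i\Bigr\|\ge x\Bigr)\le2d\exp\{-x^2/(2v+2rx/3)\}.
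\end{equation}
For $E=\sum_i\xi_if_i''(X[i])u_iu_i^\top$, take $r=\Lambda\rho^2$ and $v=\Lambda^2\rho^2$. For a unit vector $z$ determined by the conditioning variables, apply the scalar case to $z^\top h_0=\sum_i\xi_i\phi_i'(X[i])z[i]$, with $r=\Theta\rho^2$ and $v=\Theta^2\rho^2$. We obtain $\|E\|\prec\rho$ and $z^\top h_0\prec\rho$. The kernel $\Gamma_0$ is bounded and is determined by the conditioning variables. Therefore, at each time,
\begin{equation}\label{eq:first}
\|E\|\prec\rho,\qquad
\max_i\bigl(|a[i]|+|\bar a[i]|\bigr)\prec\rho,\qquad
\|a\|+\|\bar a\|\prec\rho\sqrt d .
\end{equation}

\medskip\noindent\emph{Step 3: second-order remainders.}
Put $\eta=X^t-X$ and $r=\eta+ta$. Define
\[
R_i(x)=f_i'(X[i]+x)-f_i'(X[i])-f_i''(X[i])x,
\]
so that $R_i(0)=0$ and $|R_i'(x)|\le C\Lambda\min(1,|x|)$. From \eqref{eq:volterra} and $a+\cK[A_0a]=\cK h_0$,
\[
r+\cK\bigl[\nabla V_t(X^t)-\nabla V_t(X-ta)\bigr]
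=\cK\Bigl[t^2Ea-\sum_i(1+t\xi_i)R_i(-ta[i])u_i\Bigr].
\]
The bracket on the left equals $\widetilde Ar$, where $\widetilde A$ is an average of Hessians of $V_t$. By \eqref{eq:frame} and \eqref{eq:first}, the bracket on the right has norm at most $\|E\|\|a\|+C\Lambda\|a\|\max_i|a[i]|\prec\rho^2\sqrt d$. Thus \eqref{eq:green} gives
\begin{equation}\label{eq:r}
\|r\|\prec\rho^2\sqrt d,\qquad \|\eta\|\prec\rho\sqrt d .
\end{equation}
Next, we have the identities
\begin{align}
h_t-h_0&=E\eta+\sum_i\xi_iR_i(\eta[i])u_i,\label{eq:h}\\
\Delta&=tE+\sum_i(1+t\xi_i)\{f_i''(X[i]+\eta[i])-f_i''(X[i])\}u_iu_i^\top,\label{eq:Delta}\\
a_t-a&=\Gamma_t(h_t-h_0-\Delta a)=\Gamma_0(h_t-h_0-\Delta a_t).\label{eq:a}
\end{align}
The last line follows from \eqref{eq:green}. Since $R_i$ is globally $C\Lambda$-Lipschitz,
\[
|R_i(\eta[i])|\le C\Lambda(a[i]^2+|r[i]|).
\]
Also, \eqref{eq:frame} and \eqref{eq:Delta} give $\|\Delta z\|\le\|E\|\|z\|+C\Lambda\|\eta\|\max_i|z[i]|$ for every $z$. Together with \eqref{eq:first} and \eqref{eq:r}, these bounds yield
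\begin{equation}\label{eq:second}
\|h_t-h_0\|+\|\Delta a\|+\|\Delta\bar a\|+\|a_t-a\|\prec\rho^2\sqrt d .
\end{equation}
This argument needs no recordwise bound on $r$ and no small bound on $\|\Delta\|$.

\medskip\noindent\emph{Step 4: proof of \textnormal{(i)}.}
By \eqref{eq:green},
\[
\Gamma_t(n,\sigma)-\Gamma_0(n,\sigma)=-\int_0^n\Gamma_0(n,\tau)\Delta(\tau)\Gamma_t(\tau,\sigma)\,d\tau .
\]
Consequently,
\[
\nabla_{g_j}Y(t)=\Gamma_t(n,j-1)^\top(h_t-h_0)(n)-\int_0^n\Gamma_t(\tau,j-1)^\top\Delta(\tau)\bar a(\tau)\,d\tau .
\]
Its norm is $O_\prec(\rho^2\sqrt d)$ by \eqref{eq:second}. Given $(\theta_0,\xi)$, the Gaussian Poincar\'e inequality bounds the variance of $Y(t)$ by the conditional mean of $\sum_{j\le n}\|\nabla_{g_j}Y(t)\|^2$. This proves (i).

\medskip\noindent\emph{Step 5: proof of \textnormal{(ii)}.}
We have $-Y'(t)=h_t(n)^\top a_t(n)$. By the second form of \eqref{eq:a},
\[
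-Y'(t)=h_0(n)^\top a(n)+(h_t-h_0)(n)^\top a_t(n)+\int_0^n\bar a^\top(h_t-h_0-\Delta a_t)\,d\tau .
\]
By \eqref{eq:second} and the symmetry of $\Delta$, replacing $a_t$ by $a$ on the right costs $O_\prec(\rho^4d)$. The first term does not depend on $t$. It remains to treat $z^\top(h_t-h_0)$ for $z\in\{a,\bar a\}$, and $\bar a^\top\Delta a$.

Write $f_i'''=f_i'''(X[i])$. Taylor's formula and $|R_i'(x)|\le C\Lambda|x|$ give
\begin{align*}
\bigl|R_i(\eta[i])-\tfrac12t^2f_i'''a[i]^2\bigr|&\le C\Lambda\bigl(|a[i]|^3+|a[i]r[i]|+r[i]^2\bigr),\\
\bigl|f_i''(X[i]+\eta[i])-f_i''(X[i])+tf_i'''a[i]\bigr|&\le C\Lambda\bigl(|r[i]|+\eta[i]^2\bigr).
\end{align*}
By \eqref{eq:frame}, \eqref{eq:first} and \eqref{eq:r}, each of
\[
|z^\top Er|,\quad
\sum_i\nu_i|z[i]|\bigl(|a[i]|^3+|a[i]r[i]|+r[i]^2\bigr),\quad
\sum_i\nu_i|a[i]\bar a[i]|\bigl(|r[i]|+\eta[i]^2\bigr)
\]
is $O_\prec(\rho^4d)$. Substitution in \eqref{eq:h} and \eqref{eq:Delta} gives
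\begin{align*}
z^\top(h_t-h_0)&=-t\,z^\top Ea+\tfrac12t^2\sum_i\xi_if_i'''z[i]a[i]^2+O_\prec(\rho^4d),\\
\bar a^\top\Delta a&=t\,\bar a^\top Ea-t\sum_i(1+t\xi_i)f_i'''\bar a[i]a[i]^2+O_\prec(\rho^4d).
\end{align*}
The main terms are polynomials of degree at most two in $t$, which proves (ii).
\end{proof}

\section{Proofs of Theorem~\ref{thm:upper} and Proposition~\ref{prop:range}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:upper} under \textnormal{(A2)}]
Put $\delta'=\delta/4$, and choose
\[
m=\Bigl\lceil\bigl\{b^2d/(K^2\varepsilon^2)\bigr\}^{1/3}\Bigr\rceil,\qquad
\kappa=\cN^{\delta'}\Bigl\lceil\bigl\{Kd/(b\varepsilon^2)\bigr\}^{1/3}\Bigr\rceil .
\]
Then $\rho^4d/m\le\cN^{-2\delta'}\varepsilon^2\le1$. Apply Lemma~\ref{lem:sampler} with exponent $\delta'$ and $D=10$. We show that the mean squared error is $o(\varepsilon^2)$.

\medskip\noindent\emph{Negligible errors.}
Applying \eqref{eq:bernstein} to $\sum_i\xi_iu_iu_i^\top/\gamma^2$, with $r=v=1/\kappa$ and $x=1/4$, gives $\Pr(\cG^c)\le2de^{-c\kappa}$. Quadratic upper and lower bounds on $V$ show that $|\ell|$ is polynomially bounded in $\cN$. So the contribution of $\cG^c$ is negligible, and from now on we work on $\cG$.

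We have $\cE(\theta_0)=0$, $\nabla\cE(\theta_0)=0$ and $\|\nabla^2\cE\|\le\Lambda$ everywhere. Also $\|\nabla V_t(\theta_0)\|=\|\nabla V(\theta_0)\|\prec\sqrt d$. Hence a draw from $\pi_t$ lies within $O_\prec(\sqrt d)$ of $\theta_0$. Lemma~\ref{lem:sampler}, applied given $(\theta_0,\xi)$, now gives
\begin{equation}\label{eq:numerical}
\cE(\widetilde X^t)-\cE(X^t(n))\prec\cN^{-5},\qquad
\E\{\cE(X^t(n))\mid\theta_0,\xi\}-\pi_t(\cE)\prec\cN^{-5}.
\end{equation}
The affine part of $V_1$ is sent through its value and gradient at $\theta_0$. The derivatives of $\log\int e^{-V_1}$ and $\pi_1(\cE)$ with respect to that gradient are $-\pi_1(\theta-\theta_0)$ and $-\Cov_{\pi_1}(\cE,\theta)$. By strong log-concavity, both are $O_\prec(d^{3/2})$, uniformly under perturbations of the gradient of norm at most one. Rounding the affine part and the remaining scalar messages to $O(\log\cN)$ binary places therefore changes the output by $O_\prec(\cN^{-5})$.

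\medskip\noindent\emph{Simulation and quadrature.}
Let $\bar Y(t)=\E\{Y(t)\mid\theta_0,\xi\}$, and let $Y_j$ be the version of $Y$ built from the $j$th set of velocities. By \eqref{eq:identity}, \eqref{eq:numerical} and $\sum_j\omega_j=1$,
\[
\hat\ell-\ell=\sum_j\omega_j\bigl\{(Y_j-\bar Y)(t_j)-(Y_j-\bar Y)(1)\bigr\}
+\Bigl\{Q(\bar Y)-\int_0^1\bar Y\Bigr\}+O_\prec(\cN^{-5}).
\]
Given $\theta_0$, $\xi$ and the quadrature rule, the terms of the first sum are independent and centered. By Proposition~\ref{prop:key}(i), the second moment of that sum is $O_\prec(\rho^4d/m)$.

For the second term, let $\bar P=\E(P\mid\theta_0,\xi)$, which is a polynomial of degree at most two. Since $P_J$ reproduces cubics, $\sup_J|\bar Y-P_J\bar Y|\le C\int_J|\bar Y'-\bar P|$. The errors on different intervals are conditionally independent and centered. Hence, by Proposition~\ref{prop:key}(ii),
\[
\E\Bigl\{Q(\bar Y)-\int_0^1\bar Y\Bigr\}^2\le\frac C{m^3}\int_0^1\E|\bar Y'-\bar P|^2\,dt
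\prec\frac{\rho^8d^2}{m^3}\le\frac{\rho^4d}m .
\]
The total mean squared error is therefore $o(\varepsilon^2)$.

\medskip\noindent\emph{Cost.}
Step 1 of the algorithm takes $O(Kd(b+\log\cN))$ bits. The selected records take at most $b\kappa d$ bits in expectation, and the server can compute their weights. There are $10m+1$ chains. Each uses at most $\cN^{\delta'}$ gradients, and each gradient takes $Kd$ numbers. The other messages contain $O(Kd+Km)$ numbers. All these numbers have polynomially bounded moments, so their expected encoded length is $O(\log\cN)$. The total is at most
\[
C\log\cN\,\bigl(bKd+b\kappa d+\cN^{\delta'}mKd\bigr),
\]
which gives the stated bound. The chains in Step 5 run in parallel, so there are $O(\cN^{\delta'})$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} under \textnormal{(A3)}]
Choose a smooth $\chi:\R\to[-B-2,B+2]$ that is the identity on $[-B-1,B+1]$, with derivative bounds independent of $B$. Define $\tilde\psi$ by $\tilde\psi''=\psi''\circ\chi$ and $\tilde\psi=\psi$ on $[-B-1,B+1]$. The modified losses satisfy (A1) and (A2), with $\Lambda=4e^{B+2}=\cN^{o(1)}$. Let $\widetilde V$ and $\tilde\ell$ be the modified potential and target, in the original coordinates. It suffices to show that $\tilde\ell-\ell=O(\cN^{-2})$.

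Let $F(r)$ be the integral of $e^{-\widetilde V}$ over $\{\max_i|o_i+u_i^\top\theta|\le r\}$. Marginals of log-concave functions are log-concave \citep{prekopa}, so $F$ is log-concave. By (A3), both $F(B)$ and $F(B+1)$ lie in $[(1-\cN^{-4})e^\ell,e^\ell]$. Therefore
\[
F(B)\le F(B+\cN^2)\le(1-\cN^{-4})^{-\cN^2}F(B),
\]
and $\log F(B+\cN^2)=\ell+O(\cN^{-2})$.

In the norm $\|\theta\|_*^2=\theta^\top(H+M)\theta$, the potential $\widetilde V$ is $\Lambda^{-1}$-strongly convex. Its minimizer has norm at most $\Lambda\{\sum_if_i'(0)^2\}^{1/2}\le\Lambda\cN^{3/2}$. Under the modified posterior, the mean squared distance from the minimizer is at most $\Lambda d$. By Markov's inequality, $\|\theta\|_*\le\cN^2$ with probability at least $1-\cN^{-2}$. Since $|u_i^\top\theta|\le\|\theta\|_*$, we also have $\log F(B+\cN^2)=\tilde\ell+O(\cN^{-2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
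Under the prior, the event in (A3) has probability at most $2Ne^{-8\log\cN}\le2\cN^{-7}$. This is also the expectation of its posterior probability, so Markov's inequality proves (i). For (ii), $\nabla^2V\succeq M$. The logarithmic Sobolev inequality makes $u_i^\top\theta$ sub-Gaussian about its posterior mean, with variance proxy $u_i^\top M^{-1}u_i\le s_0^2$ \citep{bgl}. The same union bound gives $2\cN^{-7}\le\cN^{-4}$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

We first embed a Gaussian problem in each response family. A \emph{template} is a list of at most $Kq^2$ OD rows $u_i$, distributed among the nodes, with integer labels $z_i$ satisfying $\sum_i|z_i|\le Kq^2$. Put
\[
H_0=\sum_iu_iu_i^\top,\quad \beta=\sum_iz_iu_i,\quad R=(Kq)^{20},\quad
\varsigma=2\psi''(0)\in\{\tfrac12,2\},\quad \lambda=(\varsigma R^2)^{-1},
\]
and define
\begin{equation}\label{eq:gauss}
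\ell^\circ=\frac1{2\varsigma}\beta^\top(H_0+\lambda I)^{-1}\beta-\frac12\log\det(H_0+\lambda I).
\end{equation}

\begin{lemma}[Embedding]\label{lem:embed}
For large $q$, the nodes can convert any template, without communication, into a data set in $\mathfrak D(q,K)$ with $\ell=\ell^\circ+\frac q2\log(2\pi\lambda)+O((Kq)^{-3})$.
\end{lemma}

\begin{proof}
Replace row $i$ by $2R^2$ records with that row and with responses summing to $2R^2\psi'(0)+Rz_i$. Integer responses of absolute value at most two suffice, and they can be taken in the support of the family. The combined loss is $\varphi(x)-Rz_ix$, where $\varphi(x)=2R^2\{\psi(x)-\psi(0)-\psi'(0)x\}\ge0$. Replacing $\varphi(x)$ by $\varsigma R^2x^2/2$ gives exactly the stated main term.

Let $r(\theta)=\max_i|u_i^\top\theta|$. On $\{r\le R^{-3/4}\}$, the replacement changes the exponent by $O(Kq^2R^{-1/4})=O((Kq)^{-3})$. For $|x|\ge R^{-3/4}$, convexity shows that both $\varphi(x)$ and its replacement are at least $cR^{5/4}|x|$. On $\{r>R^{-3/4}\}$, both total losses are therefore at least $(cR^{5/4}-RKq^2)r\ge c'R^{1/2}$. This region contributes at most $e^{-c'R^{1/2}}$ to either integral against the $N(0,I)$ prior. The whole Gaussian integral against that prior is at least $(1+2\varsigma R^2Kq^2)^{-q/2}$, so the region is negligible in both. This proves the approximation and also (A3) with $B=1$. There are at most $2(Kq)^{42}$ records, so (A1) holds.
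\end{proof}

\begin{lemma}[Agreement among $K$ nodes]\label{lem:agree}
Let node $s$ hold $x_s$, where $x_1,\ldots,x_K$ are independent and uniform on $\{-1,1\}^n$. Put $F=\sum_{s<s'}x_s^\top x_{s'}$ and $\sigma^2=\Var F=\binom K2n$. If a protocol sends at most $Kn/1000$ bits in expectation, then its output satisfies $\|\hat F-F\|_{L^2}\ge\sigma/2$.
\end{lemma}

\begin{proof}
Write $x_s=\operatorname{sign}(g_s)$ with independent $g_s\sim N(0,I_n)$, and put $\Phi=\sum_{s<s'}g_s^\top g_{s'}$. Then $\E\Phi=0$, $\E\Phi^2=\sigma^2$ and $\E\Phi F=(2/\pi)\sigma^2$.

Let $\Pi$ consist of the transcript and all the random numbers of the protocol, and let $\cC$ be the expected length of the transcript. For fixed random numbers, the inputs leading to a given transcript form a product set. So the $g_s$ are independent given $\Pi$. With $I_s=I(g_s;\Pi)$ measured in nats, independence of the inputs gives $\sum_sI_s\le I(g_1,\ldots,g_K;\Pi)\le\cC$.

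Let $\Sigma_s=\Cov(g_s\mid\Pi)$. The Gaussian law maximizes entropy for a given covariance, so $\E\log\det\Sigma_s\ge-2I_s$. Center each $g_s$ at its conditional mean and expand $\Phi$. The bilinear terms are conditionally orthogonal to each other and to the remaining terms. Hence
\[
\Var(\Phi\mid\Pi)\ge\sum_{s<s'}\tr(\Sigma_s\Sigma_{s'})\ge\sum_{s<s'}\bigl(n+\log\det\Sigma_s+\log\det\Sigma_{s'}\bigr),
\]
where the second step applies $x\ge1+\log x$ to the eigenvalues of $\Sigma_s\Sigma_{s'}$. Taking expectations gives $\|\E(\Phi\mid\Pi)\|_{L^2}^2\le2K\cC$. This is at most $\sigma^2/125$, since $K^2n\le4\sigma^2$. Finally,
\begin{align*}
\frac2\pi\sigma^2&=\E\bigl[\Phi\{F-\E(F\mid\Pi)\}\bigr]+\E\bigl[\E(\Phi\mid\Pi)\E(F\mid\Pi)\bigr]\\
&\le\sigma\|F-\hat F\|_{L^2}+\sigma^2/\sqrt{125},
\end{align*}
and $2/\pi-1/\sqrt{125}>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
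By Lemma~\ref{lem:embed}, a protocol with cost $\cC$ and error $\varepsilon$ estimates $\ell^\circ$ with error $2\varepsilon$ on every template. We use two random templates.

\medskip\noindent\emph{The term $Kq$.}
Let each node hold the same $n=q/2$ disjoint OD pairs, with labels $x_s\in\{-1,1\}^n$ at node $s$. Then \eqref{eq:gauss} gives $\ell^\circ=\mathrm{const}+2F/\{\varsigma(2K+\lambda)\}$. If $\cC\le Kq/2000$, Lemma~\ref{lem:agree} implies $2\varepsilon\ge c\sqrt q$, which is false for large $q$. Thus $\cC>Kq/2000$.

\medskip\noindent\emph{The second term.}
Put $v=q/4$ and $m=\lceil1000\,\cC/(Kv)\rceil$. By the first part, $m=O(\cC/(Kq))$. If $m>v$, then $\cC\ge cKq^2$, which suffices because $\varepsilon\ge(Kq)^{-1}$. Suppose that $m\le v$.

Label the origins $(j,\pm)$ and the destinations $(k,\pm)$, with $j,k\in\mathbb Z_v$. Call $e=(j,k)$ an edge if $k-j\in\{0,\ldots,m-1\}$. There are $n=vm$ edges. Node $s$ has uniform signs $x_{se}$. For each edge it holds the four rows from $(j,\pm)$ to $(k,\pm)$, and the two further rows
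\begin{equation}\label{eq:lift}
(j,+)\to(k,x_{se}),\qquad (j,-)\to(k,-x_{se}).
\end{equation}
All labels are zero. Every region appears in $3Km$ rows.

Use the orthonormal basis of sums and differences of the paired coordinates. In this basis $H_0$ is block diagonal. The block of sums does not depend on the signs. The block of differences is $3KmI+S$, where $S$ is the symmetric bipartite matrix with entry $\sum_sx_{se}$ on edge $e$. We have $\|S\|\le Km$ and $\tr S^2=2Kn+4F$, and odd powers of $S$ have zero trace. With $D=3Km+\lambda$, expanding the logarithm gives
\begin{equation}\label{eq:expansion}
\ell^\circ=\mathrm{const}+\frac{F+\Xi}{D^2},\qquad
\Xi=\sum_{p\ge2}\frac{\tr S^{2p}-\E\tr S^{2p}}{4pD^{2p-2}} .
\end{equation}

For a differentiable convex function $h$ of independent signs, let $x^{(i)}$ denote $x$ with sign $i$ flipped. The Efron--Stein inequality and convexity give
\[
\Var h\le\tfrac12\sum_i\E\{h(x)-h(x^{(i)})\}_+^2\le2\E\|\nabla h\|^2 .
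\]
The function $\tr S^{2p}$ is convex in the signs. The squared norm of its gradient is at most $8Kp^2\|S^{2p-1}\|_F^2\le8Kp^2(Km)^{4p-4}\tr S^2$, where $\|\cdot\|_F$ is the Frobenius norm. Since $\E\tr S^2=2Kn$ and $K^2n\le4\sigma^2$, its standard deviation is at most $12p(Km)^{2p-2}\sigma$. Therefore
\[
\|\Xi\|_{L^2}\le3\sigma\sum_{p\ge2}9^{-(p-1)}=3\sigma/8 .
\]

By the choice of $m$, we have $\cC\le Kn/1000$. Lemma~\ref{lem:agree} and \eqref{eq:expansion} give $2\varepsilon D^2\ge\sigma/2-3\sigma/8$. Since $\sigma\ge K\sqrt{vm}/2$ and $D\le4Km$, we obtain $m^3\ge cq/(K^2\varepsilon^2)$. Together with $m=O(\cC/(Kq))$, this yields $\cC\ge cK^{1/3}q^{4/3}\varepsilon^{-2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Use the same labeling with $m=v$. Let node $s$ hold only the rows \eqref{eq:lift}, with zero labels and uniform signs $x\in\{-1,1\}^{v^2}$. Let a second node hold every OD row once, and let the other nodes be empty. For an edge $e=(j,k)$ and a choice of sign, the second node gives label $10v$ to $(j,+)\to(k,\pm)$, label $-10v$ to $(j,-)\to(k,\mp)$, and label zero to its other rows. Let $\ell^\circ_\pm$ be the two resulting values of \eqref{eq:gauss}.

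With $D=3v+\lambda$, the block of differences of $H_0+\lambda I$ is $DI+S$, where $S_e=x_e$. Each entry of $S^p$ is at most $v^{p-1}$ in absolute value, and even powers vanish on edges. The Neumann series gives
\[
\ell^\circ_+-\ell^\circ_-=\frac{400v^2}{\varsigma}\bigl[(DI+S)^{-1}\bigr]_e
=-\frac{400v^2}{\varsigma D^2}(x_e+\vartheta),\qquad|\vartheta|\le\frac18 .
\]
This difference has the sign of $-x_e$ and absolute value above $10.9$.

In one round, the message of node $s$ does not depend on the data of the other nodes. Given that message and the random numbers, the server can simulate the other nodes for both choices of sign. Each of its two outputs is within $5$ of its target, except with probability at most $1/25$. By Lemma~\ref{lem:embed}, it recovers any given $x_e$ with error probability at most $2/25$. The binary entropy of $2/25$ is below $1/2$. Fano's inequality and independence of the signs show that the message has expected length at least $v^2/2=q^2/32$ bits.

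This holds for every node $s$. Now give every node an independent input of this form. The result is again a template, and the expected total length is at least $Kq^2/32$.
\end{proof}

\end{document}
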